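# The optimal cost of stochastic optimization over random subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimization of a $d$-dimensional loss with a black box that solves $k$-dimensional subproblems. Earlier work analyzes a random walk over such subproblems through a *gap parameter* $\theta$. Its guarantee uses order $\theta^{-3/2}\log(1/\epsilon)$ subproblems, times a further logarithm, to reach relative accuracy $\epsilon$. Under the same gap assumption, we show that $\lceil(\log(1/\epsilon)+\log(1/\gamma))/(2\theta)\rceil$ subproblems suffice for failure probability $\gamma$. We refine the numerator to an explicit function $K$ and prove that the refined bound is asymptotically exact when $\theta$ is small compared with $k^{-2}$. No adaptive randomized algorithm can improve even its leading constant. This holds for infinitely differentiable losses, and for algorithms that see the whole loss on every subspace they query. At fixed confidence, the optimal cost is $(0.2036\ldots+o(1))\,\theta^{-1}\log(1/\epsilon)$. For fixed $k$, we also determine the optimal number of parallel rounds up to a logarithm.

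## 1 Introduction

The paper *A new stochastic optimization technique for combating data poisoning attacks*, cited below as [SP], proposes a random walk for minimizing a loss on $\mathbb R^d$. Each of its $N$ rounds solves the problem on $T$ random $k$-dimensional planes through the current point and moves to the best solution. Its main theorem does not assume convexity. It assumes that the minimum over a random plane has variance at least $2\theta$ times the square of its range.

We ask how many subproblems this assumption really requires. Write $a=\log(1/\epsilon)$ and $b=\log(1/\gamma)$. The analyses of [SP] and of Gupta et al. (2026) use about $\theta^{-3/2}a\log(N/\gamma)$ subproblems. We prove that, as $k^2\theta\to0$ and $\epsilon\gamma\to0$, the optimal number over all algorithms is

$$(1+o(1))\frac{K(a,b)}{2\theta},\qquad\text{where}\quad K(a,b):=\inf_{s>0}\ \sup_{0<z<1}\ \frac{z^2(sa+b)}{1-(1-z)^s}\ \le\ a+b. \tag{1}$$

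The walk with one plane per round attains this number.

**Difficulty of the problem.** The upper bound has a short proof, and most of our work goes into the lower bound. The gap assumption constrains the loss at every point of $\mathbb R^d$, so we cannot simply hide a narrow dip in a flat landscape. Moreover, an algorithm need not choose its planes at random. It can sweep through space systematically, or pass one plane through several good points.

**Our approach.** For the upper bound, we track a moment of the remaining error, so that rare large improvements receive their full weight. For the lower bound, we build a smooth loss from nested random clouds of tiny balls. The clouds are nearly transparent to planes, which makes systematic search no better than random search. Shallow wells supply the required variance elsewhere while giving the algorithm almost no progress.

**Significance of our approach.** The exponent of $1/\theta$ drops from $3/2$ to $1$, and the two logarithms are added instead of multiplied. The optimal walk needs no knowledge of $\theta$ to take its steps. The experiments in [SP] already use one plane per round, a choice for which the earlier theorems guarantee only an exponentially small probability of success.

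**Organization of this paper.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 presents the lemma behind the lower bounds. Section 6 treats clipped losses and unreliable solvers, and Section 7 concludes. Longer proofs are in Appendix A.

## 2 Related Work

**Comparison to existing analyses of the walk.** The algorithm, the gap parameter and the clipped losses of Section 6 come from [SP]. Gupta et al. (2026, Theorem 3) extend the analysis to continuous losses, using linear subspaces that contain the current point. Their parameter $\Theta_\ell$ corresponds to $\sqrt{2\theta}$. Both proofs show that one sample reduces the error by a fraction of order $\sqrt\theta$ with probability at least $\theta$. They then take $T$ of order $\theta^{-1}\log(N/\gamma)$, so that all $N\approx a/\sqrt\theta$ rounds succeed. We know of no better bound under this assumption, and of no earlier lower bound.

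**Other random subspace methods.** Stich et al. (2013) analyze minimization along random lines for convex losses. Cartis et al. (2021) treat Lipschitz losses by estimating the probability that a random plane meets a ball of near-minimizers. Wang et al. (2016) show that one random $k$-plane suffices if the loss depends on at most $k$ linear coordinates. Our hard losses depend on only $k+1$ coordinates.

**Origins of the techniques.** Bounding the variance by the second moment about the maximum is a step in Gupta et al. (2026, Lemma 1). Iterating a one-step moment bound is standard in drift analysis (Hajek, 1982; Doerr et al., 2012). Our lower bounds use the averaging principle of Yao (1977). They also follow the familiar plan of revealing a random function one stage at a time (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016). Those works consider queries at points. What is new here is a construction that withstands queries on whole planes and has the prescribed gap everywhere.

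## 3 Preliminaries

**Notation.** Logarithms are natural and balls are closed. A $k$-plane is an affine subspace of dimension $k$. The Grassmannian $G_{k,d}$ of $k$-dimensional linear subspaces carries its invariant probability measure. A *loss* is a continuous function $\ell:\mathbb R^d\to\mathbb R$ that attains a minimum $\alpha$ on $\mathbb R^d$ and a minimum on every $k$-plane. *Smooth* means infinitely differentiable.

**The gap parameter.** Put

$$L(x,\eta):=\min_{y\in x+\eta}\ell(y),\qquad M(x):=\max_{\eta\in G_{k,d}}L(x,\eta).$$

The function $L$ is upper semicontinuous, so it is measurable and the maximum exists. Also $\min_\eta L(x,\eta)=\alpha$ and $M(x)\le\ell(x)$. We say that $\ell$ has *gap at least* $\theta$ if

$$\operatorname{Var}_\eta L(x,\eta)\ \ge\ 2\theta\,(M(x)-\alpha)^2\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$

This is the hypothesis of [SP, Theorem 3], where $\theta$ is written $1-\delta$. We read the $L^2$ norm there as centered, as the supporting lemmas of [SP] require and as Gupta et al. (2026) make explicit. A variance is at most a quarter of the squared range, so we take $0<\theta\le1/8$.

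**Oracle model.** A *call* specifies an affine subspace of dimension at most $k$. Our upper bounds need only a minimizer on that subspace and its value. In our lower bounds, the reply is the entire restriction of $\ell$ to the subspace. An algorithm chooses its calls and its output $\hat x$ by measurable rules, using earlier replies and private randomness. It *succeeds* if

$$\ell(\hat x)-\alpha\le\epsilon\,(\ell(x_0)-\alpha).$$

The lower bounds use $x_0=0$. Throughout, $\epsilon,\gamma\in(0,1)$, $a=\log(1/\epsilon)$ and $b=\log(1/\gamma)$.

**The function $K$.** Let $\kappa:=\max_{0<z<1}z^2/\log\frac1{1-z}=0.4072\ldots$. The following lemma is proved in Appendix A.1.

**Lemma 1** *For $a>0$ and $b\ge0$, the infimum and supremum in (1) can be interchanged, and*

$$\max\{\kappa a,\ b\}\ \le\ K(a,b)\ \le\ \min\big\{a+b,\ (\sqrt{\kappa a}+\sqrt b)^2\big\}.$$

## 4 Our Results

### 4.1 Random Walk

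We use the walk of [SP] without modification. Ties can be broken by any measurable rule.

---

**Algorithm 1** Random walk of [SP]

**Require:** a loss $\ell$, a point $x_0$, integers $1\le k<d$ and $N,T\ge1$

1. For $i=1,\dots,N$:
   - Draw independent uniform $\eta_1,\dots,\eta_T\in G_{k,d}$.
   - Minimize $\ell$ on each plane $x_{i-1}+\eta_j$.
   - Let $x_i$ be the best of these $T$ minimizers.
2. Return $x_N$.

---

### 4.2 Convergence Analysis

**Theorem 2** *Let $\ell$ be a loss with gap at least $\theta$. Algorithm 1 succeeds with probability at least $1-\gamma$ in each of the following cases:*

1. *$T=1$ and $N\ge\dfrac{K(a,b)}{2\theta}$.*
2. *$T\ge1$ is arbitrary and $N\ge7\left(\dfrac a{\sqrt{2\theta}}+\dfrac{a+b}{2\theta T}\right)$.*

The proof is in Appendix A.2. We draw attention to three consequences.

1. Part 1 uses at most $\lceil(a+b)/(2\theta)\rceil$ calls. At fixed confidence, this saves a factor of order $\theta^{-1/2}\log(a/\sqrt\theta)$ over the earlier analyses.
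2. Fewer calls need not mean more rounds. With $T=\lceil\theta^{-1/2}\rceil$, part 2 gives $O((a+b)/\sqrt\theta)$ rounds and $O((a+b)/\theta)$ calls for $\epsilon,\gamma\le1/2$.
3. The proof uses only (2) and the fact that each sampled set contains the current point. It therefore also applies to the linear-subspace walk of Gupta et al. (2026), run for $N$ rounds, with the gap defined for that sampling rule.

**Remark 3** *The statement of [SP, Theorem 3] prints $N=a/\log(2/(1-\theta))$. The last step of its proof reverses an inequality, and that value of $N$ is too small. For example, take $\ell(x)=|x|^2$ and $k=2$. For $x\ne0$ we have $\Pr[L(x,\eta)\le t\ell(x)]=t^{(d-2)/2}$ on $[0,1]$, so the gap has order $d^{-2}$. For $\epsilon=\gamma=1/4$, the printed statement allows two rounds of $O(d^2)$ calls. The probability that any of these calls halves the loss is $O(d^22^{-d/2})$. We therefore compare with what the proof gives, namely $N$ of order $a/\sqrt\theta$, which agrees with Gupta et al. (2026).*

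### 4.3 Optimality

**Theorem 4** *For every $\delta\in(0,1)$ there is a $\delta'>0$ with the following property. Suppose that*

$$2\le k<d,\qquad k^2\theta\le\delta',\qquad\epsilon,\gamma\le\tfrac12,\qquad\epsilon\gamma\le\delta'.$$

*Then every algorithm that makes at most $(1-\delta)K(a,b)/(2\theta)$ calls fails with probability greater than $\gamma$ on some smooth loss with gap at least $\theta$.*

Theorems 2 and 4 prove (1), uniformly in $d$ and for every relation between $\epsilon,\gamma\le1/2$. By Lemma 1, the optimal cost is asymptotic to $\kappa a/(2\theta)$ when $b=o(a)$, and to $b/(2\theta)$ when $a=o(b)$.

The term $a/\sqrt\theta$ in part 2 of Theorem 2 is also necessary, up to a factor of order $k\log(2T)$. In the next statement, the calls of a round are chosen before any of them is answered.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $2\le k<d$ and $k^2\theta\le c$. Suppose an algorithm makes $N$ rounds of $T$ calls and succeeds with probability at least $1/2$ on every smooth loss with gap at least $\theta$. Then*

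$$N+1\ \ge\ \frac{c\,a}{k\sqrt\theta\,\log(2T)}.$$

These two theorems are proved in Appendices A.5 and A.6.

## 5 Main theoretical technique

Both lower bounds come from one random function on $\mathbb R^{k+1}$, where $k$-planes are hyperplanes. The function has $J$ levels. Each level lowers its value by a factor $q=1-z$ and takes about $1/p$ calls to find.

**Lemma 6** *For every $q_0\in(0,1)$ there are $\sigma_0\in(0,1/200]$ and $C>0$ with the following property. Let $k\ge2$ and $J,n\ge1$ be integers, let $0<z\le1-q_0$, and let $0<\sigma\le\sigma_0$. Put $q=1-z$ and $p=\sigma^6/k^2$.*

*There are independent random elements $\omega_1,\dots,\omega_J$, compact sets $S_1\supset\dots\supset S_J$ in $\mathbb R^{k+1}$, and smooth functions $f_0,\dots,f_J=f$. The function $f_0$ is deterministic, the pair $(S_j,f_j)$ is determined by $\omega_1,\dots,\omega_j$, and the following hold.*

*(a) The function $f$ tends to infinity at infinity and has minimum $0$. It equals $f_{j-1}$ outside $S_j$. Outside $S_J$ it is at least $q^{J-1}f(0)>0$.*

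*(b) For every outcome and every $x$, a uniformly random hyperplane $H$ through $x$ satisfies*

$$\operatorname{Var}_H\Big(\min_Hf\Big)\ \ge\ (1-C\sigma)\,p\,z^2f(x)^2.$$

*(c) Conditionally on $\omega_1,\dots,\omega_{j-1}$, any $t\le n$ given hyperplanes all miss $S_j$ with probability at least*

$$e^{-(1+2\sigma)pt}-\sigma pt.$$

*For $j=J$ the subtracted term can be omitted.*

**Contextualizing Lemma 6.** We describe the design informally here and prove the lemma in Appendix A.3. Each level before the last has three parts.

- A cloud of tiny *grains* carries the drop by the factor $q$. A single ball of the same visibility could be located by a sweep. A hyperplane through the cloud usually misses every grain, so a sweep gains nothing.
- A *chamber* near the grains contains all later levels. Since there is only one chamber, finding several grains does not give several places to search next.
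- A shallow *well* lies at the center of the chamber. From the grains, and from most of the chamber, it is hit with probability much larger than $p$. A negligible drop in value therefore gives those points enough variance.

### 5.1 Using Lemma 6 to prove Theorem 4

Let $\Pi:\mathbb R^d\to\mathbb R^{k+1}$ be the projection onto the first $k+1$ coordinates. The next lemma is proved in Appendix A.4.

**Lemma 7** *In the setting of Lemma 6, $\ell=f\circ\Pi$ is a smooth loss with gap at least $(1-C\sigma)pz^2/2$.*

*Suppose further that $q^{J-1}>\epsilon$ and $n=Q+1$. Let $Y_1,\dots,Y_J$ be independent nonnegative integer variables with*

$$\Pr[Y_j\ge t]=\max\{0,\ e^{-(1+2\sigma)pt}-\sigma pt\},\qquad t=0,1,2,\dots$$

*Then any algorithm with $Q$ calls fails on the random loss $\ell$ with probability at least $\Pr[Y_1+\dots+Y_J>Q]$. If $J=1$, it fails with probability at least $e^{-(1+2\sigma)p(Q+1)}$.*

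To see where $\kappa$ comes from, take $p\approx2\theta/z^2$ and $J\approx a/\log\frac1{1-z}$. The typical cost is $J/p$, whose maximum over $z$ is $\kappa a/(2\theta)$. The upper tail of $\sum_jY_j$ gives the full function $K$.

## 6 Robustness

To describe a walk that overlooks narrow dips, [SP] studies the clipped loss $\max(\ell,\alpha')$. The improved rate holds for this loss and for every other monotone transformation. It also tolerates a solver that sometimes fails.

**Corollary 8** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and suppose that $\varphi\circ\ell$ has gap at least $\theta$. Run Algorithm 1 on $\ell$ with $T=1$, rejecting any answer that increases $\ell$. Suppose that, given the past and the sampled plane, the solver returns a true minimizer with probability at least $\pi_0>0$. If $N\ge K(a,b)/(2\pi_0\theta)$, then with probability at least $1-\gamma$,*

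$$\varphi(\ell(x_N))-\varphi(\alpha)\le\epsilon\,\big(\varphi(\ell(x_0))-\varphi(\alpha)\big).$$

The proof is in Appendix A.2. Taking $\varphi(t)=\max(t,\alpha')$ and $\pi_0=1$ improves [SP, Theorem 8] in the same way that Theorem 2 improves its main theorem. The walk does not need to know $\alpha'$.

## 7 Discussion

We have determined the asymptotically exact number of subproblems needed under the gap assumption, and the simplest version of the walk attains it.

The lower bounds have limits. They require $k^2\theta$ to be small, and they concern the gap for affine planes as defined in [SP]. For $d>k+1$, the hard losses are constant in some directions, and we impose no bound on their derivatives. Further assumptions on the loss could therefore permit faster methods. We also leave open whether the factor $k\log(2T)$ in Theorem 5 can be removed. Finally, our results concern the cost of optimization and do not certify protection against any particular poisoning attack.

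## References

[SP] *A new stochastic optimization technique for combating data poisoning attacks.* Manuscript.

C. Cartis, E. Massart and A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

B. Doerr, D. Johannsen and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64, 2012.

K. Gupta, S. D. Miller, P. Ravikumar and R. Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

S. U. Stich, C. L. Müller and B. Gärtner. Optimization of convex functions with Random Pursuit. *SIAM Journal on Optimization*, 23, 2013.

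Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55, 2016.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

# A Appendix

## A.1 Proof of Lemma 1

We use the following case of the theorem of Sion (1958). Let $\phi(s,z)$ be separately continuous on $(0,\infty)\times[0,1]$, quasi-convex in $s$ and quasi-concave in $z$. Then $\inf_s\sup_z\phi=\sup_z\inf_s\phi$.

**Proof.** Let $\phi$ be the quotient in (1), extended continuously to $z\in[0,1]$. As a function of $s$ it is a nonnegative affine function divided by a positive concave one (or zero, if $z=0$), so it is quasi-convex.

For $s\ge1$, concavity shows that $(1-(1-z)^s)/z$ is nonincreasing, so $\phi$ is nondecreasing in $z$. For $s<1$, the binomial series gives

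$$\frac{1-(1-z)^s}{z^2}=\sum_{i\ge1}\left|\binom si\right|z^{i-2},$$

which is positive and convex on $(0,1)$. In both cases $\phi$ is quasi-concave in $z$, and Sion's theorem applies.

The infimum over $s$ is $0$ at $z=0$, is $b$ at $z=1$, and is at least $z^2b$ in between. The endpoints can therefore be omitted from the supremum.

Now put $\lambda=\log\frac1{1-z}$. The inequalities

$$\frac{s\lambda}{1+s\lambda}\le1-e^{-s\lambda}\le\min\{1,s\lambda\}$$

give $z^2\max\{b,a/\lambda\}\le\phi(s,z)\le(sa+b)(1+\kappa/s)$. Maximize the left side over $z$ and minimize the right side over $s$. The remaining bound follows from $\phi(1,z)=z(a+b)$. ∎

## A.2 Proofs of Theorem 2 and Corollary 8

**Proof of Theorem 2.** Write $v=2\theta$ and $\Delta_i=\ell(x_i)-\alpha$. The sequence $\Delta_i$ is nonincreasing, so we may assume $\Delta_0>0$. For $\ell(x)>\alpha$, define the relative progress of one sample by

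$$Z:=1-\frac{L(x,\eta)-\alpha}{\ell(x)-\alpha}\in[0,1].$$

If $M(x)=\alpha$, then $Z=1$. Otherwise $Z\ge(M(x)-L(x,\eta))/(M(x)-\alpha)\ge0$. A second moment about any point is at least the variance, so in both cases (2) gives

$$\mathbb EZ^2\ge v. \tag{3}$$

*Part 1.* For $s>0$, let $c_s=\inf_{0<z\le1}(1-(1-z)^s)/z^2\in(0,1]$. Then $K(a,b)=\inf_s(sa+b)/c_s$, and (3) gives $\mathbb E(1-Z)^s\le1-c_sv$. Conditioning on successive rounds yields $\mathbb E\Delta_N^s\le e^{-Nvc_s}\Delta_0^s$. By Markov's inequality and $Nv\ge K$,

$$\Pr[\Delta_N>\epsilon\Delta_0]\le e^{sa-Kc_s}=\exp\left(-b+c_s\Big(\frac{sa+b}{c_s}-K\Big)\right).$$

The infimum of the right side over $s$ is $e^{-b}=\gamma$.

*Part 2.* Let $G(t)=\Pr[Z>t]$ and $t_0=\sqrt v/2$. By (3), $\int_{t_0}^12tG(t)\,dt\ge3v/4$. Hence

$$G(t_0)\ge\frac{3v}4,\qquad\int_{t_0}^1G(t)\,dt\ge\frac{3v}8.$$

The progress of a round is the maximum $Z^*$ of $T$ independent copies of $Z$. It satisfies

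$$\Pr[Z^*>t]\ge1-e^{-TG(t)}\ge\tfrac35\min\{1,TG(t)\}.$$

Put $s=\max\{1,T\sqrt v\}$ and $\mu=Tv$, so that $st_0\ge\mu/2$. We claim that $I:=\mathbb E(1-Z^*)^s\le e^{-\mu/7}$.

- If $\mu\ge3$, then $I\le e^{-\mu/2}+e^{-3\mu/4}\le e^{-\mu/4}$.
- If $\mu<3$ and $TG(t_0)\ge1$, then $1-I\ge\frac35(1-e^{-\mu/2})\ge3\mu/20$.
- If $TG(t_0)<1$, then $1-I\ge\mathbb EZ^*\ge\frac35T\int_{t_0}^1G\ge9\mu/40$.

This proves the claim. As in part 1, the failure probability is at most $e^{sa-NTv/7}$. The assumed bound on $N$ gives $NTv/7\ge(T\sqrt v+1)a+b\ge sa+b$. ∎

**Proof of Corollary 8.** A minimizer of $\ell$ on a plane also minimizes $\varphi\circ\ell$ there. Define $Z$ as above for $\varphi\circ\ell$. The actual relative progress $Z'$ lies in $[0,1]$ and equals $Z$ whenever the solver is correct. Thus $\mathbb E(Z')^2\ge2\pi_0\theta$, conditionally on the past. The proof of part 1 now applies with $v=2\pi_0\theta$. ∎

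## A.3 Proof of Lemma 6

In this proof, $c$ and $C$ are positive constants that depend only on $q_0$, and $\sigma$ is sufficiently small in terms of $q_0$.

**Step 1: elementary estimates.** Let $u$ be uniform on the unit sphere of $\mathbb R^{k+1}$, and let $e$ be a unit vector. The density of $\langle u,e\rangle$ on $[-1,1]$ is

$$\frac\beta2(1-y^2)^{(k-2)/2},\qquad\beta=\beta_k=\frac{2\,\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2)}.$$

We have $\beta_2=1$, $\beta_3=4/\pi$ and $\beta_{k+2}=\beta_k(k+1)/k$. Induction gives $k/2\le\beta^2\le k-1$. The density lies between $\frac\beta2(1-ky^2)$ and $\frac\beta2$. Therefore

$$\Pr\big[|\langle u,e\rangle-h|\le t/\beta\big]\le t\qquad(h\in\mathbb R,\ t>0), \tag{4}$$

$$\Pr\big[|\langle u,e\rangle|\le t/\beta\big]\ge t(1-2t^2)\qquad(0<t\le1/2). \tag{5}$$

If $e'$ is a unit vector with $|\langle e,e'\rangle|\le1/2$, and $0<t,t'\le1/10$, then

$$\Pr\big[|\langle u,e\rangle|\le t/\beta,\ |\langle u,e'\rangle|\le t'/\beta\big]\le2tt'. \tag{6}$$

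Indeed, the projection $w$ of $u$ onto the span of $e,e'$ has density $\frac{k-1}{2\pi}(1-|w|^2)^{(k-3)/2}$. The event in (6) is a parallelogram of area at most $5tt'/\beta^2$. It lies in $\{|w|\le1/5\}$, where the density is at most $k/5$.

Say that a ball has *size* $r$ if its radius is $r/\beta$. We use (4) and (5) in two ways.

- A uniform hyperplane through $x$ meets a ball of size $r$, centered at distance $D$ from $x$, with probability between $\frac12\min\{r/D,\frac12\}$ and $r/D$.
- A fixed hyperplane meets a ball of size $r$, whose center is uniform on a sphere of radius $D$, with probability at most $r/D$.

Finally, $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$ of $X$. For $y_0<y_1$ this gives

$$\operatorname{Var}X\ge\Pr[X\le y_0]\,\Pr[X\ge y_1]\,(y_1-y_0)^2. \tag{7}$$

**Step 2: the sets.** Put $m=10n$ and define

$$D_1=\frac12,\qquad R_j=\frac{pD_j}\sigma,\qquad D_{j+1}=\frac{\sigma^2R_j}{2\beta},\qquad r_j=\frac{\sigma R_j}{m^2}.$$

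Thus $m^2r_j=pD_j$ and $R_j\le\sigma^5D_j$. Let $e_1,e_2,e_3$ be the first three coordinate vectors, and let

$$\Lambda=\{(1+i/m)e_2+(i'/m)e_3:\ 1\le i,i'\le m\}.$$

The element $\omega_j$ consists of a Haar-distributed orthogonal matrix $V_j$ and points $\xi_{j,\nu}$ for $\nu\in\Lambda$, all independent. The point $\xi_{j,\nu}$ is uniform on the sphere of radius $1/(10m)$ about $\nu$. Set $o_0=0$ and $o_j=o_{j-1}+D_jV_je_1$. We use the following balls.

| Ball | Levels | Center | Size |
|---|---|---|---|
| grain, one for each $\nu\in\Lambda$ | $1\le j\le J$ | $o_j+R_jV_j\xi_{j,\nu}$ | $r_j$ |
| chamber $A_j$ | $1\le j<J$ | $o_j$ | $\sigma^2R_j$ |
| well $W_j$ | $0\le j<J$ | $o_j$ | $\sigma D_{j+1}$ |

The *core* of a ball is the concentric ball with $1-\sigma$ times its radius. Let $S_j$ be the union of the grains of level $j$ and, if $j<J$, the chamber $A_j$. Let $U_j=B(o_j,4R_j)$ for $j\ge1$, and let $U_0=\mathbb R^{k+1}$.

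We have $1\le|\xi_{j,\nu}|\le5/2$ and $|\xi_{j,\nu}-\xi_{j,\nu'}|\ge\frac45|\nu-\nu'|$. Hence the balls forming $S_j$ are pairwise disjoint and lie in $B(o_j,3R_j)$. At most $8l$ points of $\Lambda$ are at sup-norm distance $l/m$ from a given one. So, for each grain center $g$ of level $j$, summing over the other grain centers of that level gives

$$\sum_{g'\ne g}\frac{r_j}{|g-g'|}\le\frac{5r_j}{4R_j}\sum_{l=1}^m8l\cdot\frac ml=10\sigma. \tag{8}$$

For $0\le j<J$, the ball $U_{j+1}$ lies in the shell

$$D_{j+1}/2\le|x-o_j|\le3D_{j+1}/2, \tag{9}$$

so it is disjoint from $W_j$. For $1\le j<J$ the chamber $A_j$ has radius $2D_{j+1}$, so its core contains $B(o_j,3D_{j+1}/2)$. In particular, both the sets $S_j$ and the sets $U_j$ are nested.

**Step 3: the function, and part (a).** Choose smooth functions on $[0,\infty)$ as follows.

- $\psi$ takes values in $[0,1]$, equals $1$ on $[0,1-\sigma]$ and vanishes on $[1,\infty)$.
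- $\chi$ is nondecreasing, equals $t^2$ on $[0,1/2]$ and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing, equals $1$ on $[0,1]$ and equals $t$ on $[2,\infty)$.

For a ball $B$ with center $y$ and radius $\varrho$, write $\psi_B(x)=\psi(|x-y|/\varrho)$, and define $\chi_B$ in the same way. Set

$$\begin{aligned}
f_0(x)&=\Phi(|x|)\,(1-\sigma z\psi_{W_0}(x)),\\
f_j&=f_{j-1}\,(1-\sigma z\psi_{W_j})(1-z\psi_{A_j})\prod_B(1-z\psi_B)\qquad(1\le j<J),\\
f_J&=f_{J-1}\prod_B(1-z\psi_B)\,\chi_B.
\end{aligned}$$

Each product runs over the grains of the level in question. All these functions are smooth. For $0\le j<J$, the function $f=f_J$ has the following properties.

**(F1)** $f\ge q^j$ outside $W_j\cup S_{j+1}$, and $f\ge(1-\sigma z)q^j$ outside $S_{j+1}$.

**(F2)** $f\le q^j$ on $B(o_j,3D_{j+1}/2)$, and hence on $U_{j+1}$. Also $f=(1-\sigma z)q^j$ on the core of $W_j$, and $f\le q^{j+1}$ on the core of each grain of level $j+1$.

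To check these, note that $B(o_j,3D_{j+1}/2)$ lies in the unit ball and in the cores of $A_1,\dots,A_j$. A point of $W_i$ lies in no grain, no other well and no later chamber. On $W_i$ we therefore have $f=q^i(1-\sigma z\psi_{W_i})\ge q^{i+1}$. The wells with $i>j$ lie in $S_{j+1}$. Finally, a point outside $S_{j+1}$ and outside all wells lies in at most one grain or chamber at each of the levels $1,\dots,j$, and in none at later levels. These observations give (F1) and (F2).

We have $f(x)=|x|$ for $|x|\ge2$, and $f$ is nonnegative and vanishes at the grain centers of level $J$. All factors of levels $j,\dots,J$ equal $1$ outside $S_j$. Since $f(0)=1-\sigma z$, (F1) completes the proof of (a).

**Step 4: part (b).** Fix an outcome and a point $x$ with $f(x)>0$. Let $H=x+u^\perp$ and $X=\min_Hf$. Let $j$ be the largest index with $x\in U_j$.

If $j<J$, the centers of the balls forming $S_{j+1}$ are at distance at least $R_{j+1}$ from $x$. Their sizes sum to at most $2\sigma R_{j+1}$. Thus

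$$\Pr[H\cap S_{j+1}\ne\emptyset]\le2\sigma. \tag{10}$$

There are five cases. Only the first affects the leading constant.

*Case 1: $j<J$ and $|x-o_j|\le2\sigma D_{j+1}$.* Write $D,R,r,V$ for the quantities of level $j+1$. Each grain center $g$ of that level satisfies

$$g-x=D(Ve_1+w)\quad\text{for some }w\text{ with }|w|\le3\sigma.$$

By (5), $H$ meets the core of that grain with probability at least $(1-5\sigma)r/D$.

For distinct centers $g,g'$, the vector $g-g'$ has length at least $4R/(5m)$. Its component along $Ve_1$ has length at most $R/(5m)$. The cosine of its angle with $g-x$ is therefore at most $1/2$ in absolute value. If $H$ meets both grains, then

$$|\langle u,g-x\rangle|\le r/\beta,\qquad|\langle u,g-g'\rangle|\le2r/\beta.$$

By (6), this has probability at most $8(r/D)\,r/|g-g'|$. Bonferroni's inequality, (8) and $m^2r=pD$ now show that $H$ meets the core of some grain of level $j+1$ with probability at least $(1-85\sigma)p$. Together with (F1), (F2) and (10), this gives

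$$\Pr[X\le q^{j+1}]\ge(1-85\sigma)p,\qquad\Pr[X\ge(1-\sigma z)q^j]\ge1-2\sigma.$$

The two thresholds differ by $(1-\sigma)zq^j$, and $f(x)\le q^j$. So (7) proves (b) in this case.

In the other four cases we prove that

$$\operatorname{Var}X\ge c\,\sigma^5z^2k^{-2}f(x)^2. \tag{11}$$

The right side equals $(c/\sigma)pz^2f(x)^2$, so (11) implies (b) for small $\sigma$.

*Case 2: $j<J$ and $|x-o_j|>2\sigma D_{j+1}$, with $|x|\le8\beta$ if $j=0$.* The hyperplane meets $W_j$ with probability at most $1/2$. By (F1) and (10), $\Pr[X\ge q^j]\ge1/4$.

The size of $W_j$ divided by $|x-o_j|$ is at least $\sigma^3/(8\beta)$ if $j\ge1$, and at least $\sigma/(16\beta)$ if $j=0$. Considering the core of $W_j$, we get

$$\Pr[X\le(1-\sigma z)q^j]\ge c\sigma^3/\beta.$$

Also $f(x)\le q^{j-1}$ if $j\ge1$, and $f(x)\le8\beta$ if $j=0$. In both situations $f(x)\le C\beta q^j$. So (7) gives $\operatorname{Var}X\ge c\sigma^5z^2\beta^{-3}f(x)^2$, which implies (11).

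*Case 3: $j=0$ and $|x|>8\beta$.* Here $f(x)=|x|$, and the distance from the origin to $H$ is $|\langle u,x\rangle|$. With probability at least $1/2$, this distance exceeds $|x|/(2\beta)>4$, and then $X\ge|x|/(2\beta)$. With probability at least $1/8$, it is at most $|x|/(4\beta)$, and then $X\le\Phi(|x|/(4\beta))=|x|/(4\beta)$. Thus $\operatorname{Var}X\ge c\beta^{-2}f(x)^2$, which implies (11).

In the last two cases $j=J$. Let $g$ be a grain center of level $J$ nearest to $x$. Every other center $g'$ of that level has $|x-g'|\ge|g-g'|/2$. By (8), $H$ meets one of these other grains with probability at most $20\sigma$.

*Case 4: $j=J$ and $|x-g|\ge2r_J$.* The grain at $g$ is met with probability at most $1/2$. By (9), the well $W_{J-1}$ is met with probability at most $2\sigma$, and its core with probability at least $c\sigma$. Hence

$$\Pr[X\ge q^{J-1}]\ge\tfrac12-22\sigma\ge\tfrac14,\qquad\Pr[X\le(1-\sigma z)q^{J-1}]\ge c\sigma.$$

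Since $f(x)\le q^{J-1}$, we get $\operatorname{Var}X\ge c\sigma^3z^2f(x)^2$, which implies (11).

*Case 5: $j=J$ and $t:=|x-g|/r_J\in(0,2)$.* Put $\varrho(y)=\beta|y-g|/r_J$. The grain at $g$ is the set $\{\varrho\le1\}$, and on it $f=q^{J-1}(1-z\psi(\varrho))\chi(\varrho)$. On this grain, therefore,

$$q^J\varrho^2/4\le f\le4q^{J-1}\varrho^2. \tag{12}$$

The minimum of $\varrho$ on $H$ is $t\beta|\langle u,e\rangle|$, where $e=(x-g)/|x-g|$.

With probability at least $1/4$, we have $\beta|\langle u,e\rangle|\ge1/2$ and $H$ misses all other grains of level $J$. Then $X\ge q^Jt^2/16$, by (12) on the grain and by (F1) off it.

With probability at least $c$, we have $\beta|\langle u,e\rangle|\le\sqrt q/16$. Then $H$ meets the grain, and (12) gives $X\le q^Jt^2/64$.

Finally, $f(x)\le4q^{J-1}\beta^2t^2$. This follows from (12) if $\beta t\le1$, and from (F2) otherwise. So (7) gives $\operatorname{Var}X\ge c\beta^{-4}f(x)^2$, which implies (11). This proves (b).

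**Step 5: part (c).** Condition on $\omega_1,\dots,\omega_{j-1}$ and fix $t\le n$ hyperplanes. Given $V_j$, the grain centers of level $j$ are independent, and each is uniform on a sphere of radius $R_j/(10m)$. Let $\mu_\nu$ be the probability, given $V_j$, that grain $\nu$ meets one of the hyperplanes. By (4),

$$\mu_\nu\le t\cdot\frac{10mr_j}{R_j}=\frac{10t\sigma}m\le\sigma.$$

The conditional probability of missing all grains is therefore

$$\prod_\nu(1-\mu_\nu)\ge\exp\Big(-\frac1{1-\sigma}\sum_\nu\mu_\nu\Big).$$

To bound $\mathbb E\mu_\nu$, condition on $\xi_{j,\nu}$ instead. The center $o_{j-1}+V_j(D_je_1+R_j\xi_{j,\nu})$ is then uniform on a sphere of radius at least $(1-3\sigma^5)D_j$. By (4),

$$\mathbb E\sum_\nu\mu_\nu\le\frac{t\,m^2r_j}{(1-3\sigma^5)D_j}=\frac{pt}{1-3\sigma^5}.$$

By Jensen's inequality, all grains are missed with probability at least $e^{-(1+2\sigma)pt}$.

For $j<J$, the center of the chamber is uniform on a sphere of radius $D_j$. The chamber is therefore met with probability at most $t\sigma^2R_j/D_j=\sigma pt$. For $j=J$ there is no chamber. This proves (c). ∎

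## A.4 Proof of Lemma 7

**Proof.** The image under $\Pi$ of an affine subspace is an affine subspace, and $f$ attains a minimum on it. So $\ell$ is a smooth loss with $\alpha=0$.

A uniform $\eta\in G_{k,d}$ is the column span of a Gaussian $d\times k$ matrix. Hence $\Pi\eta$ is almost surely $k$-dimensional, and it is uniform in $G_{k,k+1}$. Since $0\le M(x)\le\ell(x)=f(\Pi x)$, Lemma 6(b) gives the stated gap.

Now fix the private randomness of the algorithm. By a fixed measurable rule, assign to its $i$-th call a hyperplane $H_i\subset\mathbb R^{k+1}$ that contains the projection of that call. Let $H_{Q+1}$ be a hyperplane containing $\Pi\hat x$. Put $\tau_0=1$. Let $\tau_j$ be the first $i\le Q+1$ for which $H_i$ meets $S_j$, or $\infty$ if there is none. The sets $S_j$ are nested, so the $\tau_j$ are nondecreasing. By Lemma 6(a) and $q^{J-1}>\epsilon$, the algorithm fails if $\tau_J>Q+1$.

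Compare the actual run with the run on $f_{j-1}\circ\Pi$. The replies agree before time $\tau_j$, so the hyperplanes agree up to and including time $\tau_j$. The comparison run depends only on $\omega_1,\dots,\omega_{j-1}$. Since $\tau_{j-1}\le\tau_j$, so does $\tau_{j-1}$.

Let $X_j=\tau_j-\tau_{j-1}$, with $X_j=\infty$ if $\tau_{j-1}=\infty$. Suppose $\tau_{j-1}$ is finite. Consider the hyperplanes of the comparison run with indices $\tau_{j-1},\dots,\tau_{j-1}+t-1$, omitting indices above $Q+1$. There are at most $\min\{t,n\}$ of them. If they all miss $S_j$, then $X_j\ge t$. The bound in Lemma 6(c) decreases with the number of hyperplanes, so

$$\Pr[X_j\ge t\mid\omega_1,\dots,\omega_{j-1}]\ge\Pr[Y_j\ge t]\qquad\text{for all integers }t\ge0.$$

Each $X_j$ is determined by $\omega_1,\dots,\omega_j$. Replacing $X_J,X_{J-1},\dots,X_1$ in turn by independent $Y_J,Y_{J-1},\dots,Y_1$ gives

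$$\Pr[\tau_J>Q+1]=\Pr\Big[\sum_jX_j>Q\Big]\ge\Pr\Big[\sum_jY_j>Q\Big].$$

For $J=1$, apply the stronger form of Lemma 6(c) to the $Q+1$ hyperplanes of the run on $f_0\circ\Pi$. Averaging over the private randomness finishes the proof. ∎

## A.5 Proof of Theorem 4

**Proof.** Suppose the theorem fails for some $\delta$. Then there is a sequence of parameters with $k^2\theta\to0$, $a+b\to\infty$ and $a,b\ge\log2$. For each term there is an algorithm that uses

$$Q\le(1-\delta)K(a,b)/(2\theta)$$

calls and fails with probability at most $\gamma$ on every smooth loss with gap at least $\theta$. Pass to a subsequence on which $b/a\to\rho\in[0,\infty]$.

Below we fix $z\in(0,1)$ depending only on $\rho$ and $\delta$. Apply Lemma 7 with

$$q_0=1-z,\qquad p=\frac{(2+\delta)\theta}{z^2},\qquad\sigma=(k^2p)^{1/6},\qquad n=Q+1.$$

Then $\sigma\to0$, so eventually every outcome of the random loss has gap at least $\theta$. Moreover,

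$$pQ\le(1-\delta/2)\,K(a,b)/z^2. \tag{13}$$

We reach a contradiction by showing that the failure probability on this random loss eventually exceeds $\gamma$.

*The case $\rho=\infty$.* Take $J=1$ and $z^2>1-\delta/2$. Since $K(a,b)\le a+b=(1+o(1))b$, (13) gives $(1+2\sigma)p(Q+1)<b$ eventually. By Lemma 7, the failure probability exceeds $e^{-b}=\gamma$.

*The case $\rho<\infty$.* Here $a\to\infty$. Since $K$ is an infimum of linear functions, $\limsup K(a,b)/a\le K(1,\rho)$. By Lemma 1 we can choose $z$ so that

$$z^2\mu>(1-\delta/2)K(1,\rho),\qquad\text{where }\ \lambda=\log\frac1{1-z},\quad\mu=\inf_{s>0}\frac{s+\rho}{1-e^{-s\lambda}}.$$

Take $J=\lceil a/\lambda\rceil$, so that $q^{J-1}>\epsilon$ and $J\to\infty$. By (13), there is a constant $w\ne1$ with

$$\limsup pQ/J<w<\mu\lambda.$$

Along the sequence, $pY_1$ converges in distribution to an exponential variable of mean $1$.

Suppose $w<1$. Choose $A$ with $1-e^{-A}>w$. The variables $\min\{pY_j,A\}$ are independent and bounded, and their common mean tends to $1-e^{-A}$. Chebyshev's inequality gives $\Pr[\sum_jY_j>Q]\to1$. This contradicts $\gamma\le1/2$.

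Suppose $w>1$. Taking $s=(\log w)/\lambda$ in the definition of $\mu$ gives

$$w<\mu\lambda\le\frac{\log w+\rho\lambda}{1-1/w}.$$

Thus $0<w-1-\log w<\rho\lambda$. Fix $\rho'\in(0,\rho)$ with $w-1-\log w<\rho'\lambda$.

A sum of $B$ independent exponential variables of mean $1$ exceeds $Bw$ with probability at least

$$e^{-Bw}\frac{(Bw)^{B-1}}{(B-1)!}=\exp\big(-B(w-1-\log w)-O(\log B)\big).$$

Fix $B$ so large that this is strictly greater than $e^{-B\rho'\lambda}$. Convergence in distribution then gives, eventually,

$$\Pr\big[p(Y_1+\dots+Y_B)>Bw\big]\ge e^{-B\rho'\lambda}.$$

Form $\lfloor J/B\rfloor$ disjoint blocks of $B$ variables. Eventually $\lfloor J/B\rfloor Bw\ge pQ$, so independence gives

$$\Pr\Big[\sum_jY_j>Q\Big]\ge e^{-J\rho'\lambda}=e^{-(1+o(1))\rho'a}>e^{-b}.$$

By Lemma 7, this is again a contradiction. ∎

## A.6 Proof of Theorem 5

**Proof.** Use Lemma 6 with $q_0=1/2$ and $n=1$. Fix an absolute constant $\sigma\le\sigma_0$ with $C\sigma\le1/2$. Put

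$$z=\sqrt{4\theta/p}=2k\sqrt\theta/\sigma^3,\qquad J=\Big\lceil a\big/\log\tfrac1{1-z}\Big\rceil.$$

If $k^2\theta$ is small enough, then $z\le1/2$, and so $J\ge a/(2z)$. Also $q^{J-1}>\epsilon$. By Lemma 7, the loss $f\circ\Pi$ has gap at least $\theta$.

By Lemma 6(c), given the earlier levels, a given hyperplane meets $S_j$ with probability at most $(1+3\sigma)p\le1/2$. The sets are nested, so, given $\omega_1,\dots,\omega_j$, it meets $S_{j+B}$ with probability at most $2^{-B}$. Take $B=\lceil\log_2(4T)\rceil$ and $h=\lfloor J/B\rfloor$.

Fix the private randomness and assign hyperplanes to calls as in Appendix A.4. Count the output as round $N+1$. Let $\tau_0=1$, and let $\tau_j$ be the first round with a hyperplane that meets $S_j$, or $\infty$ if there is none. The comparison of runs in Appendix A.4 shows that $\tau_j$ and the hyperplanes of round $\tau_j$ are determined by $\omega_1,\dots,\omega_j$. A union bound gives

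$$\Pr[\tau_{j+B}=\tau_j<\infty]\le T2^{-B}\le1/4.$$

Suppose that $N<h/4$. Success requires $\tau_{hB}\le N+1$. It therefore requires $\tau_{(i+1)B}=\tau_{iB}<\infty$ for at least $h-N>3h/4$ of the indices $i=0,\dots,h-1$. The expected number of such indices is at most $h/4$. By Markov's inequality, the success probability on the random loss is at most $1/3$, a contradiction.

Hence $N\ge h/4$, and

$$N+1\ \ge\ \frac{h+1}4\ \ge\ \frac J{4B}\ \ge\ \frac{\sigma^3a}{16\,k\sqrt\theta\,\lceil\log_2(4T)\rceil}.$$

This gives the theorem. ∎
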